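# Detection of Causal Directions and Unobserved Common Causes based on Algorithmic Independence in Discrete Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery by compression rests on the postulate that causal mechanisms are algorithmically independent. We determine when this postulate alone rejects the wrong direction, and when it exposes an unobserved common cause. We consider positive distributions on finite alphabets and measure Kolmogorov complexity at $r$-bit precision as $r\to\infty$. For every mechanism and almost every distribution of the cause, the information shared by the two anticausal factors lies between $\delta_r/J$ and $\delta_r$, up to $O(\log r)$. Here $\delta_r$ measures how compressible the mechanism is given its odds ratios, $J$ is an explicit integer, and both constants are optimal. Suppose instead that a finite hidden cause screens off the two variables, and that their table has no proportional rows or columns. Then, for almost every distribution of that cause, a factorization is independent exactly when its marginal is incompressible given its conditional. For any number of variables, we prove an intersection inequality, by which a greedy search decides whether some graph on the observed variables satisfies the postulate. Finally, one procedure, given no model class, makes these decisions consistently from samples at almost every parameter of every analytic family computable in exponential time.

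## 1 Introduction

A model that predicts well need not say what an intervention would do. That requires the causal structure, which often has to be inferred from observational data. Reichenbach's common cause principle leaves four possibilities for two variables: they are independent, $X$ causes $Y$, $Y$ causes $X$, or a third variable causes both. Kobayashi, Miyaguchi and Matsushima (2024) call the choice among these cases the *Reichenbach problem*.

Their method, CLOUD, compares codelengths and assumes nothing about the hidden variable. It does assume that direct causation has additive noise. A direct mechanism that fits no additive noise model is eventually reported as confounding, and the authors leave the relaxation of this assumption as future work.

The usual justification for comparing codelengths involves no such assumption. It is the postulate that $P_X$ and $P_{Y|X}$ are algorithmically independent when $X$ causes $Y$ (Janzing and Schölkopf, 2010). From it one hopes to obtain

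$$K(P_X)+K(P_{Y|X})<K(P_Y)+K(P_{X|Y}),\tag{1}$$

where $K$ is Kolmogorov complexity. The postulate itself gives only the weak inequality. To our knowledge, no necessary and sufficient condition for a gap has been published. Nor is there one for a hidden cause to make both factorizations dependent.

We give such conditions, to leading order in the precision of the description. All distributions are positive and, except in item 4, all alphabets are finite.

1. **Direction.** For almost every $P_X$, the gap in (1) is of leading order exactly when the mechanism is *rigid*. Roughly, this means that it is compressible given its odds ratios. We bound the gap on both sides with optimal constants (Theorem 1).
2. **Common causes.** For $X\leftarrow C\to Y$ with arbitrary mechanisms and almost every $P_C$, we characterize when each factorization is dependent, provided the observed table has no proportional rows or columns (Theorem 2).
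3. **Many variables.** The sets of variables whose marginal is independent of the remaining conditional are closed under intersection (Theorem 3). This gives a canonical *core*, which is empty exactly when some graph on the observed variables satisfies the postulate (Theorem 4). A graph with independent mechanisms, rigid edges and incompressible rows is identifiable (Theorem 5).
4. **Continuous causes.** For a generically perturbed cause density read on a finite grid, the gap has an exact formula under a linear independence condition (Theorem 6).
5. **Estimation.** One procedure makes the discrete decisions consistently, at almost every parameter of every analytic family computable in exponential time (Theorem 7).

Section 2 gives the definitions and Section 3 reviews earlier work. Section 4 describes the method, which Section 5 analyzes. Section 6 gives examples and Section 7 concludes. Two propositions are proved in the appendices.

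## 2 Preliminaries

### 2.1 Kolmogorov Complexity at Finite Precision

For $x\in\mathbb R^\nu$ and $r\ge2$, let $x{\restriction}r$ be $x$ rounded down to multiples of $2^{-r}$. With $K$ the prefix complexity, put

$$K_r(x)=K(x{\restriction}r\mid r),\qquad K_r(x|y)=K_r(x,y)-K_r(y),$$

$$I_r(x:y\,|\,z)=K_r(x|z)-K_r(x|y,z).$$

We write $a\lesssim b$ for $a\le b+O(\log r)$, and $a\approx b$ if also $b\lesssim a$. Constants may depend on the vectors but not on $r$. They are uniform over compact sets on which the maps involved are Lipschitz. We use four standard facts (Li and Vitányi, 2019; Case and Lutz, 2015).

- **(K1)** $K_r(x|y)\approx K(x{\restriction}r\mid y{\restriction}r,r)$. Hence $K_r(x|y)\gtrsim0$ and $I_r(x:y|z)\gtrsim0$, so the basic Shannon inequalities hold up to $O(\log r)$.
- **(K2)** If $y=F(x)$ with $F$ computable and Lipschitz near $x$, then $K_r(y|x)\approx0$.
- **(K3)** $K_r(x)\lesssim\nu r$. For fixed $y$, the points of a bounded set with $K_r(x|y)<\nu r-s$ have measure at most $r^{O(1)}2^{-s}$. By the Borel–Cantelli lemma, $K_r(x|y)\approx\nu r$ for almost every $x$.
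- **(K4)** $|K_{r'}(x)-K_r(x)|=O(r'-r+\log r)$ for $r\le r'\le2r$.

When $K_r(y|x)\approx0$ we say that $x$ *determines* $y$. We write $x\equiv y$ when each determines the other.

The probability simplex $\Delta_m$ is regarded as a subset of $\mathbb R^{m-1}$, with normalized Lebesgue measure $|\cdot|$. For a positive array $v$, let $[v]$ be $v$ divided by the sum of its entries. The entrywise product is written $\circ$.

### 2.2 Odds Ratios and Rigid Mechanisms

Let $W=P_{Y|X}$ be a positive $m\times k$ stochastic matrix of rank $\rho$. Its *odds ratios* are

$$\theta_{xy}=\frac{W_{xy}W_{11}}{W_{x1}W_{1y}}.$$

Scaling rows or columns does not change $\theta$. Thus both $P_{Y|X}$ and $P_{X|Y}$ determine it.

Group the proportional columns of $W$ into $\kappa$ classes, and let $S$ be the class of $Y$. The proportions $\eta=P_{Y|S}$ depend only on $W$. We define the *rigidity*

$$\delta_r(W)=(\kappa-1)r+K_r(\theta)+K_r(\eta)-K_r(W).\tag{2}$$

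We call $W$ *rigid* if $\limsup_r\delta_r(W)/r>0$. If $\rho=1$, then $\delta_r(W)\approx0$.

A matrix is *reduced* if no two of its columns are proportional. For reduced $W$,

$$\delta_r(W)\approx(k-1)r-K_r(W|\theta).\tag{3}$$

The odds ratios leave $k-1$ free parameters, namely one row of $W$. So (3) is the number of bits saved in describing that row.

### 2.3 Reichenbach Problem

We observe $n$ independent samples of $(X,Y)$ and must choose among $X\perp\!\!\!\perp Y$, $X\to Y$, $X\leftarrow Y$ and $X\leftarrow C\to Y$. In the last case,

$$P(x,y)=\sum_{i=1}^h\pi_i\,a_{ix}\,b_{iy},\qquad \pi=P_C,\quad a=P_{X|C},\quad b=P_{Y|C}.\tag{4}$$

Neither the number $h$ of hidden states nor the form of any mechanism is given.

## 3 Existing Work

### 3.1 Identifiable models

Identifiability is usually proved for one model class at a time. Examples are linear non-Gaussian models (Shimizu et al., 2006), additive noise models (Hoyer et al., 2008; Peters et al., 2011, 2014) and zero-inflated count models (Choi and Ni, 2023). Codelength methods that allow hidden causes also fix a class for the direct mechanisms (Kaltenpoth and Vreeken, 2019; Kobayashi et al., 2024; Que et al., 2026).

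### 3.2 Algorithmic Independence of Conditionals

The postulate is developed by Janzing and Schölkopf (2010) and Lemeire and Janzing (2013). It motivates many description length scores (Budhathoki and Vreeken, 2017; Marx and Vreeken, 2021; Brogueira and Figueiredo, 2026).

The closest result is that of Janzing and Steudel (2010). They bound the information shared by $P_Y$ and $P_{X|Y}$ from below for additive noise models, on the real line and modulo a prime. They also use complexity at finite precision and relate it to the number of parameters. Theorem 1 gives both a lower and an upper bound, for every positive mechanism on finite alphabets.

There are Bayesian counterparts. Geiger and Heckerman (1997) and Rusakov and Geiger (2001) classify positive prior densities under which both factorizations are independent. Functions of the odds ratios appear there, as they do in the theory of case-control studies (Prentice and Pyke, 1979). Dhir et al. (2024) show that dependence of the reversed prior separates the two Bayesian models, and Guo et al. (2023) use data from many environments.

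We borrow the word *cut* from Barndorff-Nielsen (1978). The intersection property has a precedent for collapsible sets of log-linear models (Madigan and Mosurski, 1990). Theorem 4(b) is an analogue of Chickering's (1995) theorem on covered edges, and our greedy search resembles the sink removal of Peters et al. (2014).

In summary, earlier guarantees concern a chosen model class, a chosen prior or several environments. We study what the postulate implies for an individual distribution.

## 4 Proposed Method

### 4.1 Model

Let $P$ be a positive distribution of $X_1,\dots,X_d$. For $A\subseteq\{1,\dots,d\}$, let $P_A$ be the marginal of $X_A$, and let $P_{\cdot|A}$ be the conditional of the other variables given $X_A$. Put

$$I_r(A)=I_r(P_A:P_{\cdot|A})\approx K_r(P_A)+K_r(P_{\cdot|A})-K_r(P).$$

We call $A$ a *cut* if $I_r(A)=o(r)$. The empty set and the full set are cuts.

**Bivariate Case.** At precision $r$, the gap in (1) is $I_r(Y)-I_r(X)$ up to $O(\log r)$. For dependent variables we decide as follows.

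| | $\{Y\}$ is a cut | $\{Y\}$ is not a cut |
|---|---|---|
| $\{X\}$ is a cut | undecided | $X\to Y$ |
| $\{X\}$ is not a cut | $X\leftarrow Y$ | $X\leftarrow C\to Y$ |

**Multivariate Case.** Conditionals $W_1,W_2,\dots$ are *independent* if their excess

$$\sum_iK_r(W_i)-K_r(W_1,W_2,\dots)$$

is $o(r)$. A directed acyclic graph (DAG) is *admissible* if $P$ factorizes along it into independent conditionals. An order of the variables is *admissible* if all its initial segments $A_0\subset\dots\subset A_d$ are cuts.

Suppose that $P$ factorizes along a DAG, and take any topological order. The excess is $\sum_iI_r(P_{A_{i-1}}:W_i)$ up to $O(\log r)$. It therefore lies between $\max_iI_r(A_i)$ and $\sum_iI_r(A_i)$, with the same error. Hence the DAG is admissible if and only if that order is.

*Peeling* starts from $A=\{1,\dots,d\}$. While some $A\setminus\{i\}$ with $i\in A$ is a cut, it replaces $A$ by one such set. This takes $O(d^2)$ tests.

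### 4.2 Algorithm

Fix a universal machine with polynomial simulation overhead, and put $r=\lfloor\sqrt{\log_2n}\rfloor$. Let $\hat x$ be an empirical table with $\nu$ entries. Consider the programs of length at most $(\nu+1)r$ that, on input $r$, print within $n$ steps a table within $2^{1-r}$ of $\hat x$ in every entry. Let $L_n(\hat x)$ be the length of the shortest one, or $(\nu+1)r$ if there is none.

**Algorithm 1.** If the empirical distribution $\hat P$ has an empty cell, return "undecided". Otherwise proceed as follows.

1. Declare $A$ a cut if $L_n(\hat P_A)+L_n(\hat P_{\cdot|A})-L_n(\hat P)<r/2$.
2. Declare that a conditional depends on a conditioning variable if changing that variable changes some empirical entry by more than $2^{-r}$.
3. For two variables, return independence if $P_{Y|X}$ is not declared to depend on $X$. Otherwise use the table above.
4. For more variables, peel, and return the remaining set if it is nonempty. If it is empty, reverse the order of removal. Return the DAG whose parents are the predecessors on which each conditional is declared to depend.

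For fixed alphabets, the search runs $n^{o(1)}$ programs for $n$ steps each. Its purpose is to show that the decisions can be made in the limit. It is not meant for practical sample sizes.

## 5 Theoretical analysis of identifiability and consistency

### 5.1 Direct Case

The first proposition says that reweighting a compressible vector makes it more complex. It is proved in Appendix A.

**Proposition 1.** *Let $\Theta$ be a positive reduced $m\times\kappa$ matrix of rank $\rho\ge2$, and put $J=\kappa-\rho+1$. Let $w\in\Delta_\kappa$ be positive, and let $z$ be a real vector that includes the entries of $\Theta$. For every $r$ and every $T\subseteq\Delta_m$ of positive measure,*

$$\max_{t\in T}K_r\big([w\circ t\Theta]\,\big|\,z\big)\ \ge\ K_r(w|z)+\frac{(\kappa-1)r-K_r(w|z)}{J}-O\Big(\log\frac r{|T|}\Big).$$

*The implied constant does not depend on $r$ or $T$.*

**Theorem 1.** *Let $P$ be positive, and let $W=P_{Y|X}$ have rank $\rho\ge2$. Put $J=\kappa-\rho+1$ and $\varepsilon_r=\max\{0,(m-1)r-K_r(P_X|W)\}$. Then $I_r(X)\lesssim\varepsilon_r$, and*

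$$\frac{\delta_r(W)}J-O(\varepsilon_r+\log r)\ \le\ I_r(Y)\ \lesssim\ \delta_r(W)+\varepsilon_r.\tag{5}$$

*For every such $W$ and almost every $P_X$, we have $\varepsilon_r\approx0$. The decision is then $X\to Y$ if $W$ is rigid, and "undecided" otherwise.*

*Whenever $2\le\rho\le\min(m,k)$, each bound in (5) is attained up to $O(\log r)$ by a reduced rigid mechanism of rank $\rho$, with $\varepsilon_r\approx0$.*

*Proof.* The bound on $I_r(X)$ and the claim about $\varepsilon_r$ follow from (K3).

Let $\Theta$ consist of one column of $\theta$ from each class. Put $t=P(X|Y=1)$, $w=P(S|X=1)$ and $z=(\theta,\eta)$. Then $P(X=x,S=s)\propto t_x\Theta_{xs}w_s$, so $S$ has distribution $v=[w\circ t\Theta]$. We have

$$W\equiv(\theta,\eta,w),\qquad P_{X|Y}\equiv(\theta,t),\qquad P_Y\equiv(\eta,v).$$

Given $(\theta,t)$, the vectors $v$ and $w$ determine each other. Given $W$, so do $t$ and $P_X$. Hence $K_r(t|w,z)\gtrsim(m-1)r-\varepsilon_r$. Finally, (2) gives

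$$\delta_r(W)\approx I_r(\eta:\theta)+\delta',\qquad\text{where }\delta'=(\kappa-1)r-K_r(w|z).$$

**Upper bound.** By the chain rule,

$$I_r(Y)\approx I_r(\eta:\theta)+I_r(\eta:t|\theta)+I_r(v:\theta,t\,|\,\eta).\tag{6}$$

The last term is $\lesssim(\kappa-1)r-K_r(w|z,t)=\delta'+I_r(w:t|z)$. Moreover,

$$I_r(\eta:t|\theta)+I_r(w:t|z)=I_r(\eta,w:t\,|\,\theta)\lesssim\varepsilon_r.$$

This proves the upper bound.

**Lower bound.** From (6),

$$I_r(Y)\gtrsim I_r(\eta:\theta)+I_r(v:t|z)\gtrsim I_r(\eta:\theta)+K_r(v|z)-K_r(w|z).\tag{7}$$

Let $\sigma=K(v{\restriction}r\mid z{\restriction}r,r)$. Given $w{\restriction}r$, $z{\restriction}r$, $r$ and $\sigma$, we can enumerate the grid points $v'$ with $K(v'\mid z{\restriction}r,r)\le\sigma$. We can therefore enumerate the grid points $t'\in\Delta_m$ for which the computed value of $[w\circ t'\Theta]$ is within $c\,2^{-r}$ of some such $v'$.

For a large constant $c$, this list contains $t{\restriction}r$. Since $t{\restriction}r$ can be specified by its position, the list has at least $2^{K_r(t|w,z)-O(\log r)}$ members. Let $T$ be its $2^{-r}$-neighborhood in $\Delta_m$. Then $|T|\ge2^{-\varepsilon_r-O(\log r)}$, and $K_r([w\circ t'\Theta]\,|\,z)\lesssim\sigma$ for all $t'\in T$. Proposition 1 now gives

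$$K_r(v|z)-K_r(w|z)\ge\delta'/J-O(\varepsilon_r+\log r).$$

Together with (7), this proves (5).

**Optimality.** Choose a positive rational $m\times k$ matrix $\Theta$ of rank $\rho$ whose first $k-\rho+2$ columns are pairwise nonproportional and span a plane. Scale it so that its first row and column consist of ones. It is reduced, and its row space is invariant under scaling the last $\rho-2$ coordinates.

Let $W$ have odds ratios $\Theta$ and first row $w$. For almost every $P_X$,

$$\delta_r(W)\approx(k-1)r-K_r(w),\qquad I_r(Y)\approx K_r(P_Y)-K_r(w).$$

Take almost any $w$ whose first $k-\rho+2$ entries are equal. Then $K_r(w)\approx(\rho-2)r$ and $\delta_r\approx Jr$. The vector $P_Y$ lies in the row space of $\Theta$, so $K_r(P_Y)\lesssim(\rho-1)r$ and $I_r(Y)\lesssim r$. This attains the lower bound.

Now take almost any $w$ whose first two entries are equal. Then $\delta_r\approx r$. The ratio of the first two entries of $P_Y$ varies with $t$, and the other entries vary freely with $w$. So $K_r(P_Y)\approx(k-1)r$ and $I_r(Y)\approx r$. This attains the upper bound. ∎

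### 5.2 Confounded Case

Under (4), neither observed marginal need be incompressible, so the error $\varepsilon_r$ in Theorem 1 can be large. We use instead that reweighting $X$ has the same effect on $Y$ as reweighting $C$. The next proposition, proved in Appendix B, shows that this reweighting is recurrent.

**Proposition 2.** *Let $a$ be an $h\times m$ stochastic matrix with $h\ge2$, and let $\Pi_0\subset\Delta_h$ be a compact set of positive vectors. There is a constant $c$ with the following property. For every integer $N\ge1$ and every measurable $\Pi\subseteq\Pi_0$ with $|\Pi|>c/N$, some $\pi\in\Pi$ satisfies*

$$\big|\{t\in\Delta_m:[\pi\circ at]\in\Pi\}\big|\ge2^{-cN}.$$

**Theorem 2.** *Let $a$ and $b$ be any stochastic matrices for which (4) is positive whenever $\pi$ is, and let $k\ge2$. Put*

$$D_r(Y)=(k-1)r-K_r(P_Y|P_{X|Y}).$$

*For almost every $\pi$ such that $P$ is reduced,*

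$$\frac{D_r(Y)}{k-\operatorname{rank}P+1}-O(r^{3/4})\ \le\ I_r(Y)\ \lesssim\ D_r(Y).\tag{8}$$

*In particular, $\{Y\}$ is then a cut if and only if $D_r(Y)=o(r)$. The same holds with $X$ and $Y$, and rows and columns, exchanged.*

Thus an effect of the hidden cause passes the test only if its distribution is as incompressible as that of a freely chosen cause.

*Proof.* The upper bound follows from (K3). For the lower bound we may assume $h\ge2$, since otherwise $P$ is not reduced.

Let $V$ be the matrix $V_{xy}=P(x|y)$. It is a column scaling of $P$. By (4),

$$(P_Y\circ tV)_y=\sum_xt_xP(x,y)=\sum_i\pi_i(at)_i\,b_{iy}.$$

Hence, for positive $t$,

$$[P_Y\circ tV]=[\pi\circ at]\,b.\tag{9}$$

Fix $\Pi_0$ and $c$ as in Proposition 2. Let $r=j^4$ and $N=j^3$, and put $\chi(\pi)=K_r(\pi b)$. Define

$$T_j(\pi)=\{t\in\Delta_m\text{ positive}:\ \chi([\pi\circ at])\le\chi(\pi)+N\}.$$

Call $\pi\in\Pi_0$ *bad* if $|T_j(\pi)|<2^{-cN}$.

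Divide the bad points into $O(r/N)$ sets according to $\lfloor\chi(\pi)/N\rfloor$. Each set has measure at most $c/N$, since otherwise Proposition 2 would give a point of it that is not bad. The bad points therefore have measure $O(r/N^2)=O(j^{-2})$. Apply the Borel–Cantelli lemma and exhaust the open simplex by compact sets. For almost every $\pi$, we get $|T_j(\pi)|\ge2^{-O(N)}$ for all large $j$.

Fix such a $\pi$ with $P$ reduced. Apply Proposition 1 with $w=P_Y$, $z=\Theta=V$ and $T=T_j(\pi)$. By (9), its left side is $\lesssim K_r(P_Y)+N$. Thus

$$K_r(P_Y)\ge K_r(P_Y|V)+\frac{D_r(Y)}{k-\operatorname{rank}P+1}-O(N).$$

This is (8) for $r=j^4$. Consecutive fourth powers differ by $O(r^{3/4})$, so (K4) extends it to all $r$. ∎

The condition can be checked on the mechanisms.

**Corollary 1.** *In the setting of Theorem 2, let $\pi$ be positive and $P$ reduced. Then:*

*(a) $D_r(Y)\gtrsim(k-h)r-K_r(b)$.*

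*(b) If $b$ is positive and $a$ has rank $h$, then $D_r(Y)\gtrsim\delta_r(b)-h(h-1)r$.*

*Suppose that, for each of $X$ and $Y$, one applicable bound divided by $r$ has positive limit superior. Then the decision is $X\leftarrow C\to Y$ for almost every $\pi$ such that $P$ has no proportional rows or columns.*

*Proof.* Part (a) follows from $K_r(P_Y)\lesssim(h-1)r+K_r(b)$.

For (b), note that $b$ is reduced because $P$ is. Choose $h-1$ columns of $a$ that form a basis of $\mathbb R^h$ together with the all-ones vector. Since $P_{X|Y}=a^{\top}P_{C|Y}$, these columns and $P_{X|Y}$ determine $P_{C|Y}$. Next, $P_{C|Y}$ determines the odds ratios $\theta(b)$, and together with $b$ it determines $P_Y$. Hence

$$K_r(P_Y|P_{X|Y})\lesssim h(h-1)r+K_r(b\,|\,\theta(b)).$$

Now use (3). The last claim follows from (8). ∎

### 5.3 Multivariate Case

The next two theorems need no genericity or faithfulness assumption.

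**Theorem 3.** *For every positive $P$ and all sets $A$ and $B$,*

$$I_r(A\cap B)\lesssim I_r(A)+I_r(B).$$

*In particular, the intersection of two cuts is a cut.*

*Proof.* Let $H$ be the space of functions of the form $f(x_A)+g(x_B)$. Choose an integer basis $(e_i)$ of its Euclidean orthogonal complement, and put $\theta_i=\prod_xP(x)^{e_i(x)}$. We make three observations.

First, each of $P_{\cdot|A}$ and $P_{\cdot|B}$ determines $\theta$, because $\ln P_A$ and $\ln P_B$ lie in $H$.

Second, these two conditionals together determine $P_{\cdot|A\cap B}$. They give $P(x)/P(x')$ whenever $x$ and $x'$ agree on $A$ or on $B$. If $x$ and $x'$ agree on $A\cap B$, pass through a point that agrees with $x$ on $A$ and with $x'$ on $B$.

Third, $(P_A,P_B,\theta)$ determines $P$. This is a stable form of the uniqueness theorem of Birch (1963). To see it, let $Q$ be a distribution near $P$, and put $u=P-Q$ and $v=\ln P-\ln Q$. Then $\|v\|=O(\|u\|)$. Decomposing along $H$ and $H^\perp$ gives

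$$\|u\|^2\le\langle u,v\rangle\le\|u_H\|\,\|v\|+\|u\|\,\|v_{H^\perp}\|.$$

Consequently,

$$\|P-Q\|=O\big(\|P_A-Q_A\|+\|P_B-Q_B\|+\|\theta(P)-\theta(Q)\|\big).$$

A grid search therefore recovers $P$ to precision $O(2^{-r})$.

By submodularity and these observations,

$$\begin{aligned}
K_r(P_{\cdot|A})+K_r(P_{\cdot|B})&\gtrsim K_r(P_{\cdot|A\cap B})+K_r(\theta),\\
K_r(P_A)+K_r(P_B)&\gtrsim K_r(P_A,P_B)+K_r(P_{A\cap B}),\\
K_r(P_A,P_B)+K_r(\theta)&\gtrsim K_r(P).
\end{aligned}$$

Add the three lines and subtract $2K_r(P)$ from both sides. ∎

In a DAG with hidden variables, a *hidden path* is a directed path on which only the last vertex is observed. An observed variable is *confounded* if some hidden variable has hidden paths to it and to another observed variable.

**Theorem 4.** *Let $P$ be positive.*

*(a) Peeling ends at the same set whatever choices are made. This set, the* core *of $P$, is empty if and only if some DAG on the observed variables is admissible.*

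*(b) Any two admissible orders are joined by a sequence of adjacent swaps that passes only through admissible orders.*

*(c) Suppose that $P$ is the observed marginal of a finite Bayesian network with independent conditionals. Then every variable in the core is confounded or is an ancestor of a confounded variable. In particular, a nonempty core proves that the network has an unobserved common cause.*

*Proof.* (a) Let $R$ be a set at which peeling stops, and let $A_0\supset A_1\supset\cdots$ be any peeling sequence. Suppose that $R\not\subseteq A_i$ for some $i$, and take the first such $i$. By Theorem 3, $R\cap A_i$ is a cut. It has one element fewer than $R$, a contradiction. So $R$ lies in every set that peeling can reach, and is therefore unique.

The core is empty exactly when an admissible order exists. The complete DAG on such an order is admissible, and every admissible DAG has such an order.

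(b) Let $i$ be last in the first order. The complement of $\{i\}$ is a cut, so $B\setminus\{i\}$ is a cut for every initial segment $B$ of the second order. Move $i$ to the end of the second order one step at a time. Every initial segment that arises has the form $B$ or $B\setminus\{i\}$, so the order stays admissible. Repeat with the next-to-last variable of the first order, and so on.

(c) Discard the hidden variables with no observed descendant. Let $A$ consist of the confounded variables and their observed ancestors. For an observed $j\notin A$, let $H_j$ be the set of hidden variables with a hidden path to $j$.

These $j$ are not confounded, so the sets $H_j$ are disjoint and contain no ancestor of $A$. Summing out each $H_j$ gives

$$P=P_A\prod_{j\notin A}W'_j,$$

where $W'_j$ is a conditional of $X_j$ given observed ancestors. The factors are determined by disjoint groups of the original conditionals. Adding the variables outside $A$ to $A$ in topological order therefore gives a chain of cuts. Peeling can reach $A$, and so $R\subseteq A$. ∎

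**Theorem 5.** *Let $G$ be admissible for a positive $P$, and let $X_i$ take $k_i$ values. Assume the following.*

*(i) If $i$ has a child, every row of its conditional has complexity $(k_i-1)r-o(r)$.*

*(ii) For every edge $i\to j$, the matrix $P(X_j|X_i,s)$ is rigid for some value $s$ of the other parents of $j$.*

*Then the admissible orders are exactly the topological orders of $G$, and every admissible DAG contains $G$.*

Assumption (i) concerns each row separately. It holds, for example, for cyclic additive noise with almost every noise distribution.

*Proof.* Topological orders are admissible. By Theorem 4(b), it suffices for the first claim to rule out swapping an edge $i\to j$ whose ends are adjacent in a topological order.

Let $A$ be the set of predecessors of $i$, and fix a value $x_A$ that extends $s$. Consider the table of $(X_i,X_j)$ given $x_A$. Its cause distribution is a row of the conditional of $X_i$, and its mechanism is the matrix in (ii). By (i) and the admissibility of $G$, this table has $\varepsilon_r=o(r)$. Theorem 1 shows that

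$$I_r\big(P(X_j|x_A):P(X_i|X_j,x_A)\big)\ne o(r).$$

The two arguments are determined by $P_{A\cup\{j\}}$ and $P_{\cdot|A\cup\{j\}}$, respectively. Hence $A\cup\{j\}$ is not a cut, and the swap is ruled out.

Now let $G'$ be admissible. A topological order of $G'$ is admissible, so it is also a topological order of $G$. By (ii), the conditional of each variable given its predecessors depends on all its parents in $G$. These must therefore be parents in $G'$. ∎

### 5.4 Mixed and Continuous Cases

Let $X\in[0,1]$, and let $Y$ be discrete or continuous. Let $W(y|x)$ be its conditional mass or density, positive and continuous in $x$. Fix distinct points $x_1,\dots,x_m$ and $y_1,\dots,y_k$. Restrict $p_X$, $p_Y$, $p_{Y|X}$ and $p_{X|Y}$ to this grid, and normalize each array to have total sum one. Let $\theta$ be the odds ratios of $W_{ij}=W(y_j|x_i)$, and let $w$ be its normalized first row.

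**Theorem 6.** *Suppose that the functions $W(y_j|\cdot)$ are linearly independent. There are continuous functions $\phi_1,\dots,\phi_{m+k}$ with the following property. For every positive continuous $p_0$ and almost every small $\beta$, the cause density proportional to $p=p_0+\sum_l\beta_l\phi_l$ satisfies, on the grid,*

$$I_r(p_X:p_{Y|X})\approx0,\qquad I_r(p_Y:p_{X|Y})\approx(k-1)r-K_r(w|\theta).$$

*Proof.* The functionals $p_i=p(x_i)$ and $q_j=\int W(y_j|x)p(x)\,dx$ are linearly independent on $C[0,1]$. Let $(\phi_l)$ be a dual system. By (K3), for almost every $\beta$ the pair $([p],[q])$ has complexity $\approx(m+k-2)r$ given $W$. This proves the first claim, and gives $K_r([q])\approx(k-1)r$.

Put $t=[(p_iW_{i1})_i]$ and $u=[(w_j/q_j)_j]$. Since $p(x_i|y_j)\propto t_i\theta_{ij}u_j$, we have $p_{X|Y}\equiv(\theta,t,u)$. Given $W$, the pairs $(t,u)$ and $([p],[q])$ determine each other, so $I_r(t,u:W)\approx0$. Therefore

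$$K_r([q]\mid\theta,t,u)\approx K_r(w\mid\theta,t,u)\approx K_r(w|\theta).$$

Subtracting this from $K_r([q])$ proves the second claim. ∎

### 5.5 Statistical Consistency

We return to finite alphabets.

**Theorem 7.** *Let $\Phi$ be a real-analytic map from a connected open subset of a Euclidean space to the positive distributions. Suppose that $\Phi$ can locally be evaluated to precision $2^{-r}$ in time $2^{O(r)}$. For almost every $\beta$, with probability one, all declarations of Algorithm 1 about $P=\Phi(\beta)$ are correct for all large $n$.*

The algorithm is not told $\Phi$, and $\Phi$ may involve hidden variables.

*Proof.* Let $x=\Psi(\beta)$ be one of the finitely many marginals and conditionals, and let $s$ be the maximal rank of the Jacobian of $\Psi$. By analyticity, this rank is attained almost everywhere. Some $s$ coordinates of $\Psi$ then form a map under which null sets have null preimages. By (K3), $K_r(x)\gtrsim sr$ for almost every $\beta$.

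At a point of rank $s$, the constant rank theorem gives a nearby $\beta'$ with $\Psi(\beta')=x$ and with all but $s$ coordinates dyadic rationals. Hence a program of length $sr+O(1)$ prints $x$ to precision $2^{-r}$ in time $2^{O(r)}$. This time is less than $n$ for large $n$. In particular, $K_r(x)\approx sr$.

Hoeffding's inequality and the Borel–Cantelli lemma give $\|\hat x-x\|=o(2^{-r})$ almost surely. So step 2 is eventually correct, and the program just described is eventually counted in $L_n(\hat x)$. Conversely, every program counted there approximates $x$ within $3\cdot2^{-r}$, so its length is $\gtrsim K_r(x)$. Thus $L_n(\hat x)\approx K_r(x)\approx sr$.

It follows that $I_r(A)$ and the statistic in step 1 are both within $O(\log r)$ of the same fixed nonnegative integer multiple of $r$. The threshold $r/2$ eventually decides whether this integer is zero. ∎

## 6 Examples

In Examples 1–3, the distribution of the cause lies outside a null set.

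**Example 1 (Additive noise).** Let $W(y|x)=q(y-f(x))$ on $\mathbb Z/k\mathbb Z$, with $q$ positive and $f$ nonconstant. Suppose that $W$ is reduced, as it is for almost every $q$. Let $g\le k/2$ be the greatest common divisor of $k$ and all differences $s=f(x')-f(x)$.

The odds ratios give $q(y-s)/q(y)$ up to a factor that does not depend on $y$. The product of these ratios over $y$ is one, which fixes the factor. So $\theta$ determines $q$ up to $g-1$ parameters, and $\delta_r(W)\gtrsim(k-g)r$. The direction is therefore found without assuming additive noise. For prime $k$, this calculation is essentially that of Janzing and Steudel (2010).

**Example 2 (Zero inflation and heteroscedasticity).** Let $W$ be positive and reduced. Suppose that one row belongs to a computable smooth family with $l<k-1$ parameters. That row and $\theta$ determine $W$, so $\delta_r(W)\gtrsim(k-1-l)r$, whatever the other rows are.

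For $k\ge4$, this covers zero-inflated binomial effects. It also covers Gaussian effects with arbitrary mean and variance functions, recorded in bins with rational endpoints. Kobayashi et al. (2024) name zero inflation and heteroscedasticity as difficulties for CLOUD.

**Example 3 (No asymmetry).** Let $W(y|x)\propto\exp(\alpha_y+\psi(x,y))$, with $\psi$ arbitrary. For almost every $\alpha$, the first row is incompressible given $\theta$, so $\delta_r(W)\approx0$. The two sides of (1) then agree up to $O(\log r)$. This includes multinomial logistic regression with free intercepts, and almost every stochastic matrix.

**Example 4 (Detected common causes).** Let $h\ge2$. Given $C$, let $X$ and $Y$ be independent binomial variables with $m-1$ and $k-1$ trials. For each variable, let the $h$ success probabilities be distinct and lie in $(0,1)$. If $m,k>2h$, both mechanisms have rank $h$, and $P$ has no proportional rows or columns. Corollary 1(a) gives $D_r(Y)\gtrsim(k-2h)r$, and likewise for $X$. The common cause is therefore detected for almost every $\pi$.

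Now let both mechanisms have cyclic additive noise and injective regression functions, with $m$ and $k$ primes exceeding $h(h-1)+1$. For almost every $\pi$ and almost all noise distributions, Example 1 and Corollary 1(b) give the same conclusion.

## 7 Conclusion

For positive tables, and to leading order in the precision, we have determined what algorithmic independence says about the Reichenbach problem. With almost every cause distribution, it identifies the direction exactly when the mechanism is rigid. With almost every distribution of a hidden cause, and no proportional rows or columns, it exposes that cause exactly when each marginal is compressible given the corresponding conditional. With many variables, a canonical core decides whether any graph on the observed variables satisfies the postulate.

The results also show limits of the postulate. If $(\pi,a)$ in (4) is drawn from a density, the same distribution arises from a chain $X\to C\to Y$ with independent conditionals. The common cause is then missed, and the decision may be $X\to Y$. For a computable $P$, all our quantities are $O(\log r)$ and no direction is chosen. We have proved no finite-sample bound, and no consistency result for continuous variables. Practical codes that estimate rigidity are a natural next step.

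## Appendix A Proof of Proposition 1

Both appendices use the following sublevel estimate (Brudnyi and Ganzburg, 1973). Let $Q$ be a nonzero polynomial of degree at most $l\ge1$ on a convex body. The fraction of the body on which $|Q|\le\lambda\max|Q|$ is $O(\lambda^{1/l})$, with a constant that depends only on the dimension.

Define $F:(\Delta_m)^J\to\Delta_\kappa$ by

$$F(t_1,\dots,t_J)=[w\circ t_1\Theta\circ\dots\circ t_J\Theta].$$

The entries of $t\Theta$ are bounded away from zero on $\Delta_m$. All uses of (K2) below are therefore uniform in the $t_j$.

### A.1 The differential of $F$ is onto at some point

Let $L$ be the row space of $\Theta$. The set $L_+=\{t\Theta:t>0\}$ is open in $L$. The differential of $(\ell_j)\mapsto\sum_j\ln\ell_j$ on $L_+^J$ has image $\sum_jL/\ell_j$, where logarithm and division are entrywise.

No proper subspace of $\mathbb R^\kappa$ contains every $L/\ell$. Otherwise, fixing $v\in L_+$, we would have $\sum_y\xi_yv_y/\ell_y=0$ on $L_+$ for some $\xi\ne0$. Since $\Theta$ is reduced, the linear forms $\ell\mapsto\ell_y$ on $L$ are pairwise nonproportional. Their reciprocals have distinct poles and are linearly independent, a contradiction.

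The space $L/\ell_1$ has dimension $\rho$. Each further $\ell_j$ can be chosen to raise the dimension of the sum, until the sum is $\mathbb R^\kappa$. Thus $J=\kappa-\rho+1$ terms suffice. Rescaling a $t_j$ does not change the normalized product, so the claim follows for $F$.

### A.2 Small sets have small preimages

Choose a $(\kappa-1)\times(\kappa-1)$ minor $M$ of the Jacobian of $F$ that is not identically zero. It is a polynomial divided by a bounded positive function. By the sublevel estimate, $\{|M|<\lambda\}$ has measure $O(\lambda^{1/l})$ for some $l$.

On the complement of this set, fix the coordinates that do not index the minor. By Bézout's theorem, each point has a bounded number of preimages at which $M\ne0$. The area formula and Fubini's theorem bound the measure of the remaining part of $F^{-1}(E)$ by $O(|E|/\lambda)$. Taking $\lambda=|E|^{1/2}$ gives an $\alpha\in(0,1]$ such that

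$$|F^{-1}(E)|=O(|E|^\alpha)\quad\text{for every Borel set }E.\tag{10}$$

### A.3 One factor supplies a $1/J$ share of the increase

This step adapts the entropy inequality for sums of Kaimanovich and Vershik (1983). All complexities below are conditional on $z$.

Let $s=c\log(r/|T|)$, with $c$ a large constant. Consider the conditions

$$K_r(\mathbf t|w)\ge J(m-1)r-s,\qquad K_r(F(\mathbf t))\ge(\kappa-1)r-s$$

on $\mathbf t=(t_1,\dots,t_J)$. By (K3) and (10), the tuples that violate either condition have measure at most $r^{O(1)}2^{-\alpha s}<|T|^J$. Choose $\mathbf t\in T^J$ that satisfies both.

Put $u=F(\mathbf t)$ and $v_j=[w\circ t_j\Theta]$. By the first condition, $w,t_1,\dots,t_J$ are mutually independent up to $O(s)$. Given $\mathbf t$, the vectors $u$ and $w$ determine each other, so $K_r(u|\mathbf t)=K_r(w)+O(s)$. Given $t_{\ne j}$, the vector $v_j$ determines $u$. Therefore, with an error $O(s)$ in each line,

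$$\begin{aligned}
(\kappa-1)r-K_r(w)&\le I_r(u:\mathbf t)=\sum_jI_r(u:t_j\,|\,t_{<j})\\
&\le\sum_jI_r(u:t_j\,|\,t_{\ne j})\\
&\le\sum_j\big(K_r(v_j)-K_r(w)\big).
\end{aligned}$$

The second line uses $I_r(t_j:t_{>j}\,|\,t_{<j})=O(s)$. The largest term of the last sum gives the proposition. ∎

## Appendix B Proof of Proposition 2

The proof uses the Fourier positivity method for recurrence (Kamae and Mendès France, 1978), averaged over many scales in the spirit of Bourgain (1988).

Use the coordinates $u=(\ln(\pi_i/\pi_h))_{i<h}$. On $\Pi_0$, Lebesgue measure in these coordinates is comparable to the original measure, and we keep the notation $\Pi$ and $|\Pi|$.

For $e\in[0,1]^m$ and $\tau\in[0,1]$, put $t=[\mathbf 1+\tau e]$ and $\lambda=ae\in[0,1]^h$. The map $\pi\mapsto[\pi\circ at]$ becomes translation by

$$\gamma(\tau)=\big(\ln(1+\tau\lambda_i)-\ln(1+\tau\lambda_h)\big)_{i<h}.$$

Let $\mu_j$ be the law of $\gamma(\tau)$ when $e$ is uniform on $[0,1]^m$ and $\tau$ is independent and uniform on $[2^{-j-1},2^{-j}]$.

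### B.1 A lower bound for the Fourier transforms

We claim that there is a constant $c_0$ such that

$$\sum_{j=1}^N\operatorname{Re}\hat\mu_j(\xi)\ge-c_0\quad\text{for all }\xi\text{ and }N.\tag{11}$$

Fix $e$ and $\xi$, and put $\varphi(\tau)=\xi\cdot\gamma(\tau)$. Then $\varphi(0)=0$ and $\varphi'=Q/U$, where $Q$ is a polynomial of degree less than $h$ and $U=\prod_i(1+\tau\lambda_i)\in[1,2^h]$. Put

$$M_j=2^{-j}\max_{[0,2^{-j}]}|Q|.$$

Then $M_{j+1}\le M_j/2$.

If $M_j\le1$, then $|\varphi|\le1$ on $[0,2^{-j}]$. So $\cos\varphi$ is positive there.

If $M_j>1$, put $\psi(s)=\varphi(2^{-j}s)$ for $s\in[0,1]$. By the sublevel estimate, $|\psi'|\ge2^{-h}M_j^{1/2}$ outside a set of measure $O(M_j^{-1/(2h)})$. Since $\psi'$ is a rational function of bounded degree, the set where this bound holds splits into boundedly many intervals on which $\psi'$ is monotone.

Van der Corput's lemma states that $|\int e^{i\psi}|\le3/\Lambda$ on an interval where $\psi'$ is monotone and $|\psi'|\ge\Lambda$ (Stein, 1993, Chapter VIII). Hence

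$$\Big|\int_{1/2}^1\cos\psi(s)\,ds\Big|=O\big(M_j^{-1/(2h)}\big),$$

with a constant that depends only on $h$. Summed over the $j$ with $M_j>1$, these bounds are dominated by a fixed geometric series. Averaging over $e$ proves (11).

### B.2 Recurrence

Let $f$ be the indicator of $\Pi$. Both $\gamma$ and $\Pi_0$ are bounded. So on a fixed ball around $\xi=0$, we have $\operatorname{Re}\hat\mu_j\ge1/2$ and $|\hat f|\ge|\Pi|/2$. Use these bounds inside the ball and (11) outside it. Plancherel's theorem gives a constant $c_1>0$ such that

$$\int_\Pi\sum_{j=1}^N\mu_j(\Pi-u)\,du=(2\pi)^{1-h}\int|\hat f|^2\sum_{j=1}^N\operatorname{Re}\hat\mu_j\,d\xi\ \ge\ c_1N|\Pi|^2-c_0|\Pi|.$$

If $|\Pi|>(c_0+1)/(c_1N)$, the right side exceeds $|\Pi|$. Some $u\in\Pi$ and some $j\le N$ then satisfy $\mu_j(\Pi-u)\ge1/N$.

Under the $j$-th law, $t=[\mathbf 1+\tau e]$ has density $O(2^{mN})$ on $\Delta_m$. The set of $t$ that return this point to $\Pi$ therefore has measure at least a constant times $2^{-mN}/N$. This is at least $2^{-cN}$ for a large constant $c$. ∎
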